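\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm,algorithmic}

\def\EE{{\mathsf{E}}}
\def\PP{{\mathsf{P}}}
\def\UB{{\mathrm{UB}}}
\def\ord{{\mathrm{ord}}}
\def\cG{{\mathcal{G}}}
\def\cH{{\mathcal{H}}}
\def\cM{{\mathcal{M}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent\hspace{2em}{\it Proof: }}{\hspace*{\fill}$\blacksquare$\par}

\begin{document}

\title{How Well Can One Tree Bound the Entire Erasure Curve of an LDPC Code?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tree-based bound of Wang, Kulkarni, and Poor on the error rate of iterative erasure decoding is built once and then evaluated at every erasure probability. We ask how close one such tree, of unlimited size, can stay to the entire curve. Call a tree $K$-tight if, for every target error rate up to $1/2$, it certifies at least $1/K$ of the erasure probability that the code really tolerates. Over Tanner graphs with at most $n$ bits and degrees at most $d$, the worst-case value of the best $K$ is $\Theta(\min\{d,\log n\})$, for both bit and frame error rates. The logarithmic upper bound is an all-scales version of the Park--Pham theorem. It holds for every monotone Boolean function, but its construction is not efficient. The lower bound comes from a conflict between the error floor and the waterfall. For each fixed erasure probability in $(0,1)$, we give explicit bounded-degree graphs whose frame error rate is exponentially small, while every tree with the correct error-floor order returns at least $1/2$. On these graphs, giving up $\Delta$ in the order improves the best bound only to $e^{-\Theta(\Delta)}$.
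\end{abstract}

\section{Introduction}

On a binary erasure channel (BEC), iterative decoding of a low-density parity-check (LDPC) code fails exactly when the erasures contain a nonempty stopping set \cite{Di}. Deterministic upper bounds on the bit error rate (BER) and the frame error rate (FER) of a fixed code have been obtained by merging product terms \cite{YSB} and by trimming a nested Boolean tree \cite{WKP,WKP2}. The latter method yields a single expression for both the waterfall and the error floor. With an optimal leaf-finding module, this expression has the right asymptotic order, so it exceeds the truth by at most a code-dependent factor. Related relaxations appear in reliability theory \cite{EP} and in probabilistic databases \cite{GS}. The strongest published general guarantee that we know follows from Park and Pham's proof \cite{PP} of the Kahn--Kalai conjecture \cite{KK}. For {\it one} prescribed error rate, some union bound locates the corresponding erasure probability within a factor $O(\log n)$. That union bound changes with the target.

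In this paper we ask whether {\it one} tree can serve all targets at once. No limit is placed on its size, so the question concerns the evaluation rules themselves. We show that one tree always comes within a factor $O(\log n)$, whereas a single union bound may be off by $\Omega(\sqrt n)$. We then show that the logarithm is necessary. The standard example for the logarithm in \cite{PP}, the coupon collector, is of no use here, since a tree evaluates it exactly. Our obstruction is a different one: a tree with the correct error floor must count every bit of every minimum stopping set, and this can ruin its waterfall. Together with an elementary bound for small check degrees, these results determine the worst-case factor up to absolute constants (Corollary~\ref{cor:main}).

\section{Trees and Their Horizontal Gap}

An erasure pattern is identified with the set of erased bits. We write $W_\epsilon$ for the random set containing each bit independently with probability $\min\{\epsilon,1\}$. A stopping set is a set of bits that meets no check in exactly one bit.

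Let $f$ be the indicator that the pattern contains a nonempty stopping set (for the FER), or a stopping set through a given bit (for the BER). The error rate is $p(\epsilon)=\EE\{f(W_\epsilon)\}$. The function $f$ is monotone, and its minimal accepted sets are its {\it minterms}. We ignore constant functions, which are bounded exactly by a constant.

As in \cite{WKP}, ``$+$'' denotes {\sf OR} and ``$\cdot$'' denotes {\sf AND}. The product of the variables in $S$ is $x_S$, and $V(g)$ is the set of variables occurring in a formula $g$. A {\it tree} is a formula built from variables and constants in which $V(g)\cap V(h)=\emptyset$ for every product $g\cdot h$. This is the condition maintained by the pivoting rule of \cite{WKP}, and it is known elsewhere as decomposability \cite{Dar}. A tree is evaluated by giving each variable the value $\epsilon$ and applying
\begin{align*}
\UB_{g\cdot h}&=\UB_g\UB_h,\\
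1-\UB_{g+h}&=(1-\UB_g)(1-\UB_h),
\end{align*}
which are Rules~0 and~1 of \cite{WKP}. The {\it order} $\ord(g)$ is the smallest size of a set accepted by $g$. A tree $F$ is {\it valid} if $F\geq f$ pointwise, and a valid tree is {\it order-tight} if $\ord(F)=\ord(f)$.

{\it Observation 1:} $\UB_g$ is nondecreasing, and $\UB_g(\epsilon)\geq\EE\{g(W_\epsilon)\}$ by induction and Harris' inequality \cite{Har}. Orders add at products and take the minimum at sums, so $\UB_g(\epsilon)=\Theta(\epsilon^{\ord(g)})$ as $\epsilon\to0$.

{\it Observation 2:} If $p(\epsilon)\leq1/2$, then $p(\epsilon/16)\leq p(\epsilon)/8$. Indeed, a union of 16 independent copies of $W_{\epsilon/16}$ has density at most $\epsilon$. Hence $1-p(\epsilon)\leq(1-p(\epsilon/16))^{16}$, and $16p(\epsilon/16)\leq-\ln(1-p(\epsilon))\leq2p(\epsilon)$.

For $K\geq1$, a valid tree $F$ is {\it $K$-tight} if
\[
\UB_F(\epsilon/K)\leq p(\epsilon)\quad\mbox{whenever }p(\epsilon)\leq1/2 .
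\]
Thus $K$ measures the horizontal distance between the two curves. By Observation~1, a $K$-tight tree is order-tight.

For example, consider the BER of $x_1$ in a single parity check of length $n$. The tree $x_1(x_2+\cdots+x_n)$ is exact. An order-tight union bound must list all the terms $x_1x_j$, so it is at least $(n-1)\epsilon^2$. Since $p(1/2)\leq1/2$, it needs $K\geq\sqrt{(n-1)/2}$. Nesting is therefore essential for the next section.

\section{One Tree for the Entire Curve}

\subsection{Covers}

A family $\cG$ {\it covers} a family $\cH$ if every member of $\cH$ contains a member of $\cG$. Put $w_q(\cG)=\sum_{S\in\cG}q^{|S|}$, and let $c_q(\cH)$ be the least value of $w_q$ over covers of $\cH$. The cover $\{\emptyset\}$ shows that $c_q\leq1$. We use \cite[Theorem~1.1]{PP} in the following form.
\begin{quote}
(PP) There is an absolute constant $C_0\geq1$ with this property. If all members of $\cH$ have size at most $\ell$, where $\ell\geq2$, and $c_q(\cH)>1/2$, then $W_{C_0q\log_2\ell}$ contains a member of $\cH$ with probability at least $1/2$.
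\end{quote}

\subsection{The Construction}

Optimal covers of the minterms at different values of $q$ need not fit into one tree. Algorithm~\ref{alg} makes them fit by covering, at each scale, the cover chosen at the previous scale.

\begin{algorithm}[t]\footnotesize
\caption{A tree from nested covers.\label{alg}}
{\bf Input:} the family $\cM$ of minterms of $f$. Put $q_j=2^{-j}$.
\begin{algorithmic}[1]
\STATE Choose $J\geq1$ with $q_J|\cM|\leq1$.
\STATE Set $\cG_j=\cM$ for $j\geq J$, and $F_{J,S}=1$ for $S\in\cM$.
\FOR{$j=J-1,\ldots,1$}
\STATE Let $\cG_j$ be a cover of $\cG_{j+1}$ minimizing $w_{q_j}$.
\STATE Give each $S\in\cG_{j+1}$ one parent $R\in\cG_j$ with $R\subseteq S$.
\STATE For $R\in\cG_j$, set $F_{j,R}=\sum_{S\text{ child of }R}x_{S\setminus R}\cdot F_{j+1,S}$.
\ENDFOR
\STATE Output $F=\sum_{R\in\cG_1}x_R\cdot F_{1,R}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[All Scales at Once]\label{thm:log}
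Let $f$ be a nonconstant monotone function whose minterms have size at most $\ell$, where $\ell\geq2$. The output of Algorithm~\ref{alg} is a tree that computes $f$ and is $(224C_0\log_2\ell)$-tight. Moreover, $\UB_F(\epsilon)/p(\epsilon)\to1$ as $\epsilon\to0$.
\end{theorem}

\begin{pf}
By minimality, every member of $\cG_j$ with $j<J$ has a child. Hence all the sets have size at most $\ell$. By induction $V(F_{j,R})$ avoids $R$, so $F$ is a tree. Expanding $F$ gives the sum of the minterms.

Bound each {\sf OR} above level $j$ by the sum of its inputs, and each $F_{j,R}$ by~1. This gives
\begin{equation}\label{eq:levels}
\UB_F(q)\leq w_q(\cG_j)\quad\mbox{for all $q$ and all $j\geq1$.}
\end{equation}
The case $j=J$ proves the last assertion, since $w_\epsilon(\cM)/p(\epsilon)\to1$.

Write $w_j=w_{q_j}(\cG_j)$ and $B=C_0\log_2\ell$. We need two facts.

(a) For $j<J$ and $R\in\cG_j$, the family $\{S\setminus R: S\mbox{ a child of }R\}$ has $c_{q_j}=1$. Otherwise it has a cover of weight below~1, whose members $A$ may be taken disjoint from $R$. Replacing $R$ by the sets $R\cup A$ would then improve $\cG_j$.

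(b) For all $j$, $c_{q_j}(\cG_j)=w_j$. For $j<J$ this holds because a cover of $\cG_j$ also covers $\cG_{j+1}$. For $j\geq J$, take any cover of $\cM$ and replace each member that is not a minterm by the minterms containing it. The result is $\cM$, and the weight has not increased, since $q_j|\cM|\leq1$.

Take $N=\lceil1/w_j\rceil\leq2/w_j$ copies of $\cG_j$ on disjoint ground sets. A cover of their union either contains $\emptyset$ or contains disjoint covers of all the copies. By (b), its weight is at least~1. So (PP) and a union bound over the copies show that $W_{Bq_j}$ contains a member of $\cG_j$ with probability at least $1/(2N)\geq w_j/4$.

We next extend such a member to a minterm. For $i=j,\ldots,J-1$, given the current $R\in\cG_i$, add $i-j+2$ fresh independent copies of $W_{Bq_i}$. By (a) and (PP), they complete a child of $R$ except with probability at most $2^{-(i-j+2)}$. These probabilities sum to at most $1/2$. The total density used is at most
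\[
Bq_j\Big(1+\sum_{a\geq0}(a+2)2^{-a}\Big)=7Bq_j .
\]
Hence $w_j\leq8p(7Bq_j)$ whenever $7Bq_j\leq1$.

Finally, let $0<p(\epsilon)\leq1/2$, and choose $j$ with $q_j\leq\epsilon/(112B)<2q_j$. By (\ref{eq:levels}) and Observation~2,
\[
\UB_F\Big(\frac{\epsilon}{224B}\Big)\leq w_j\leq8p(\epsilon/16)\leq p(\epsilon).
\]
\end{pf}

The tree in Theorem~\ref{thm:log} may be exponentially large. We do not claim that a leaf-finding module in the algorithm of \cite{WKP} produces it.

\subsection{Small Check Degrees}

\begin{theorem}\label{thm:deg}
If all check degrees are at most $d_c$, where $d_c\geq2$, then the sum of the minterms is $2d_c$-tight, for the FER and for every BER.
\end{theorem}

\begin{pf}
We use the standard branching search. Start from $\{x\}$. While some check meets the current set exactly once, add a uniformly chosen other bit of the first such check, aborting if there is none. If $T$ is minimal among the stopping sets through $x$, then $T$ is the output with probability at least $d_c^{-|T|}$. Hence $\sum_Td_c^{-|T|}\leq1$ over such sets, and
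\begin{equation}\label{eq:kraft}
\sum_{T:\,|T|\geq t}(\epsilon/d_c)^{|T|}\leq\epsilon^t .
\end{equation}
For a BER, take $t=\ord(f)$ and note that $\epsilon^t\leq p(\epsilon)$.

For the FER, greedily choose disjoint minterms $T_1,T_2,\ldots$ in order of size. Every minterm meets some $T_a$ that is no larger than itself. Applying (\ref{eq:kraft}), with $\epsilon/2$, to each bit of each $T_a$ gives
\[
\UB\Big(\frac{\epsilon}{2d_c}\Big)\leq\sum_a|T_a|\Big(\frac\epsilon2\Big)^{|T_a|}\leq\frac12\sum_a\epsilon^{|T_a|}.
\]
By disjointness, the last sum is at most $-\ln(1-p(\epsilon))$, which is at most $2p(\epsilon)$ when $p(\epsilon)\leq1/2$.
\end{pf}

\section{The Price of a Tight Error Floor}

\subsection{The Graphs}

Fix an integer $s\geq4$ and an even $m\geq4$, and read indices modulo $m$. There are $n=3ms$ bits, divided into {\it blocks} $A_i,B_i,B_i'$ of size $s$. {\it Stage} $i$ is $A_i\cup B_i\cup B_i'$. Put
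\begin{align*}
D_j&=A_j\cup B_{j-1}\cup B'_{j-1}\cup B_j,\\
D'_j&=A_j\cup B_{j-1}\cup B'_{j-1}\cup B'_j .
\end{align*}
The Tanner graph $G_{m,s}$ has the following checks.
\begin{itemize}
\item Every block is a check.
\item For every bit $x$ of stage $i$ and each $j\in\{i+2,i+3\}$, the sets $\{x\}\cup D_j$ and $\{x\}\cup D'_j$ are checks.
\end{itemize}
Check degrees are at most $4s+1$, and variable degrees are at most $18s+5$. By itself this graph defines the zero code. Section~\ref{sec:rate} turns its bits into information bits of a code of positive rate.

\begin{lemma}\label{lem:ss}
A nonempty set is a stopping set of $G_{m,s}$ iff it meets no block exactly once and meets every $D_j$ and $D'_j$. Such a set meets at least $m$ blocks.
\end{lemma}

\begin{pf}
A set with these properties has at least two bits in each $D_j$ and $D_j'$, so it is a stopping set.

Conversely, a stopping set that meets stage $i$ meets $D_j$ and $D'_j$ for $j=i+2,i+3$. In particular, it meets stage $i+1$ or $i+2$. Going around the cycle, it meets one of any two consecutive stages, and hence every $D_j$ and $D'_j$.

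Let $a_j,b_j,b'_j\in\{0,1\}$ indicate which blocks are met. Then
\[
a_j+\max\{b_{j-1},b'_{j-1}\}+\min\{b_j,b'_j\}\geq1 .
\]
Summing over $j$ gives $\sum_j(a_j+b_j+b_j')\geq m$.
\end{pf}

\begin{theorem}[Error Floor vs.\ Waterfall]\label{thm:low}
There is an absolute constant $C$ such that the following holds for all $G_{m,s}$, all $\epsilon\in(0,1)$, and all integers $\Delta\geq0$. The FER and every BER have order $2m$, and
\begin{equation}\label{eq:true}
p(\epsilon)\leq\big(1-(1-\epsilon)^{4s}\big)^{m/2}.
\end{equation}
However, every valid tree $F$ with $\ord(F)\geq2m-\Delta$ satisfies
\begin{equation}\label{eq:low}
\UB_F(\epsilon)\geq\pi_0\,C^{-\Delta}\Big(1-\frac{C}{s\epsilon}\Big),
\end{equation}
where $\pi_0=1$ for the FER and $\pi_0=1/(4s)$ for a BER.
\end{theorem}

The right side of (\ref{eq:low}) does not depend on $m$. For fixed $\epsilon$ and $s\geq2C/\epsilon$, the FER is $e^{-\Omega(n)}$, while every order-tight tree returns at least $1/2$.

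The proof rests on the following idea. When an order-tight tree accepts a minimum stopping set, each subtree that it uses sees exactly as many erasures as its order. In $G_{m,s}$, prescribed counts on $k$ disjoint sets of moderate size occur with probability exponentially small in $k$. This outweighs anything that the tree gains by multiplying $k$ numbers close to~1.

\subsection{A Random Minimum Stopping Set}

Let {\it link} $i$ consist of the blocks $A_i,A_{i+1},B_i,B_i'$. Draw independent fair bits $\xi_i$, and call link $i$ {\it active} if $(\xi_i,\xi_{i+1})=(1,0)$. Consecutive links are never both active. Links of the same parity are active independently, each with probability $1/4$.

Start with all the blocks $A_i$. Independently for each active link, replace $\{A_i,A_{i+1}\}$ by a uniform choice among
\begin{equation}\label{eq:options}
\{A_i,A_{i+1}\},\ \{A_i,B_i\},\ \{A_i,B_i'\},\ \{B_i,B_i'\}.
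\end{equation}
Independently, every block $P$ draws a uniform two-element subset $Y_P$. Let $T$ be the union of $Y_P$ over the $m$ selected blocks.

Each option in (\ref{eq:options}) meets $D_i,D_i',D_{i+1},D'_{i+1}$. By Lemma~\ref{lem:ss}, $T$ is a minimum stopping set, of size $2m$. Every block is selected with probability at least $1/8$, so every bit lies in $T$ with probability at least $1/(4s)$.

Call a set $V$ of bits {\it moderate} if $s/8\leq|V|\leq n/2$. Put $\gamma=\exp(-2^{-18})$. The next proof uses the Fourier approach to anti-concentration, as in \cite{Hal}.

\begin{lemma}\label{lem:anti}
For any set $S$, disjoint moderate sets $V_1,\ldots,V_k$, and integers $t_1,\ldots,t_k$,
\[
\PP\{S\subseteq T,\ |T\cap V_j|=t_j\ \forall j\}\leq(4/s)^{|S|}\gamma^{2k}.
\]
\end{lemma}

\begin{pf}
Call the blocks $P\in\{A_i,A_{i+1}\}$ and $Q\in\{B_i,B_i'\}$ {\it adjacent}. This relation connects all the blocks. A {\it swap} is a pair $e=(Y,Y')$ of two-element subsets of such $P$ and $Q$, and it has mass $\mu(e)=\binom s2^{-2}$. It {\it moves} $V$ if $|Y\cap V|\neq|Y'\cap V|$.

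{\it Step 1: the swaps moving a moderate set $V$ have mass at least $1/64$.} Let $\rho_P=|V\cap P|/s$. The probability $h$ that $|Y_P\cap V|=1$ satisfies $2\rho_P(1-\rho_P)\leq h\leq2/3$. So the swaps between $P$ and any one adjacent block contribute at least
\[
\min\{h,1-h\}\geq\rho_P(1-\rho_P).
\]
Suppose that all $\rho_P\leq3/4$. Summing over the blocks counts each adjacent pair at most twice, and gives mass at least $\frac18\sum_P\rho_P\geq1/64$.

Otherwise, since $|V|\leq n/2$, two adjacent blocks have densities $\rho>3/4\geq\rho'$. If $\rho'\geq1/4$, this pair contributes at least $3/16$. If $\rho'<1/4$, the means of the two counts differ by more than~1. The counts differ by at most~2, so the pair contributes at least $1/2$.

{\it Step 2: a Fourier bound.} The event $S\subseteq T$ implies the event $\mathcal E$ that $S\cap P\subseteq Y_P$ for all $P$. We have $\PP\{\mathcal E\}\leq(2/s)^{|S|}$, and we may assume $\PP\{\mathcal E\}>0$.

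Let $\zeta_1,\ldots,\zeta_k$ be independent and uniform on the unit circle, and put $\zeta(Y)=\prod_j\zeta_j^{|Y\cap V_j|}$. By Fourier inversion, the probability of the prescribed counts given $\mathcal E$ is at most
\[
\EE_\zeta\EE_\xi\big|\EE\{\zeta(T)\mid\mathcal E,\xi,\zeta\}\big|.
\]
Fix $\zeta$. Active links share no block, so the inner expectation is a product of factors of modulus at most~1. An active link $i$ disjoint from $S$ contributes
\[
\phi_i=\tfrac14\big(\alpha_{A_i}\alpha_{A_{i+1}}+\alpha_{A_i}\alpha_{B_i}+\alpha_{A_i}\alpha_{B_i'}+\alpha_{B_i}\alpha_{B_i'}\big),
\]
where $\alpha_P=\EE\{\zeta(Y_P)\}$. Keep only such links of one parity and average over $\xi$. This gives the bound $\prod_i(1-(1-|\phi_i|)/4)$, over the links of that parity disjoint from $S$. At most $2|S|$ links meet $S$, so the geometric mean of the bounds for the two parities is at most
\[
\exp\Big(\frac{|S|}4-\frac18\sum_{i=1}^m(1-|\phi_i|)\Big).
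\]

For each of the four adjacent pairs $P,Q$ of link $i$, two options in (\ref{eq:options}) differ only by exchanging $P$ and $Q$. Hence $|\phi_i|\leq\frac12+\frac14|\alpha_P+\alpha_Q|$. Since $|z+z'|\leq2-|z-z'|^2/4$ on the unit circle,
\[
1-|\phi_i|\geq\tfrac1{16}\EE|\zeta(Y_P)-\zeta(Y_Q)|^2 .
\]
Average over the four pairs and use $e^{1/4}\leq2$. The probability in the lemma is then at most $(4/s)^{|S|}\EE_\zeta\{e^{-H}\}$, where
\[
H=2^{-9}\sum_{e=(Y,Y')}\mu(e)\,|\zeta(Y)-\zeta(Y')|^2 .
\]

{\it Step 3: integrating out $\zeta$.} By Step~1, for each $j$ we can choose masses $0\leq\mu_j(e)\leq\mu(e)$, supported on the swaps moving $V_j$, with total exactly $1/64$. Given an ordering of the indices, say that $j$ {\it owns} $e$ if $V_j$ is the last set moved by $e$. Let $m_j$ be the $\mu_j$-mass of the swaps owned by $j$.

A swap moves at most four of the sets. Under a random ordering, $\sum_jm_j$ therefore has mean at least $k/256$. Fix an ordering with $\sum_jm_j\geq k/256$.

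Define $H_j$ like $H$, but with $\mu_j$ and only the swaps owned by $j$. Then $H\geq\sum_jH_j$ and $0\leq H_j\leq1$. Also, $H_j$ depends only on $\zeta_j$ and earlier variables. Given the earlier ones, $\zeta(Y)/\zeta(Y')$ is uniform for each swap owned by $j$, so $H_j$ has conditional mean $2^{-8}m_j$. Since $e^{-y}\leq1-y/2$ on $[0,1]$, integrating from the last variable to the first gives
\[
\EE\{e^{-H}\}\leq\prod_j(1-2^{-9}m_j)\leq\exp(-2^{-17}k)=\gamma^{2k}.
\]
\end{pf}

\subsection{From Trees to Counting Patterns}

In a nonconstant tree, constants can be eliminated and all gates made binary without changing the function or $\UB$. We assume that this has been done.

A {\it pattern} consists of disjoint sets $S,V_1,\ldots,V_k$, with every $V_j$ moderate, and integers $t_1,\ldots,t_k$. Its weight is $(4/s)^{|S|}\gamma^k$. A set $X$ {\it matches it with slack $\delta$} if $S\subseteq X$ and the numbers $|X\cap V_j|-t_j$ are nonnegative with sum at most $\delta$.

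A list of patterns inside $V(g)$ {\it describes} the tree $g$ if every $X$ accepted by $g$ matches one of them with slack $|X\cap V(g)|-\ord(g)$. Let $\omega(g)$ be the least total weight of such a list. Call $g$ {\it light} if $|V(g)|\leq n/2$. We use five properties.
\begin{itemize}
\item $\omega(g)\leq1$, by the empty pattern.
\item $\omega(x)\leq4/s$ for a variable $x$, by taking $S=\{x\}$.
\item $\omega(g+h)\leq\omega(g)+\omega(h)$. Join the two lists. The slack at an accepting input is no larger than the slack at the sum.
\item $\omega(g\cdot h)\leq\omega(g)\omega(h)$. Merge the patterns in pairs. Their sets are disjoint, and the slacks add.
\item $\omega(g)\leq\gamma$ if $g$ is light. If $V(g)$ is moderate, use the single pattern $S=\emptyset$, $V_1=V(g)$, $t_1=\ord(g)$. Otherwise, use the singletons $S\subseteq V(g)$, whose total weight is below $1/2$.
\end{itemize}

Fix $\epsilon\in(0,1)$, and put
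\[
\beta=\frac1{1-\gamma},\qquad\kappa=\frac{s\epsilon}4,\qquad\lambda=\frac\kappa\beta-1 .
\]
With $u=\UB_g(\epsilon)$, let $L_g=-\ln(1-u)$ and $o_g=u/(1-u)$. Our use of the odds $o_g$ follows the idea of Lyons' comparison between percolation and conductance on trees \cite{Lyo}.

\begin{lemma}\label{lem:omega}
Suppose $\kappa\geq(1+2\beta)^2$. Then $\omega(g)\leq L_g/\kappa$ for every light tree, and $\omega(g)\leq o_g/\lambda$ for every tree.
\end{lemma}

\begin{pf}
We prove the first claim by induction. For a variable, $4/s=\epsilon/\kappa\leq L_g/\kappa$. At a sum, $L$ is additive.

At a product $g\cdot h$, let $a\leq b$ be the two numbers $\min\{L_g,\gamma\kappa\}$ and $\min\{L_h,\gamma\kappa\}$. Then $\omega(g\cdot h)\leq ab/\kappa^2$. Also $L_{g\cdot h}\geq L$, where
\begin{align*}
L&=-\ln\big(1-(1-e^{-a})(1-e^{-b})\big)\\
&=a-\ln\big(1+(e^a-1)e^{-b}\big).
\end{align*}
It suffices to show $L\geq ab/\kappa$. Note that $ab/\kappa\leq\gamma a$. There are three cases.
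\begin{itemize}
\item If $a\geq\beta$, then $L\geq a-\ln2\geq\gamma a$.
\item If $b-a\geq\beta$, then $e^a-1\leq ae^a$ gives $L\geq a(1-e^{-\beta})\geq\gamma a$.
\item Otherwise $a,b\leq2\beta$, and $L\geq(1-e^{-a})(1-e^{-b})\geq ab/(1+2\beta)^2\geq ab/\kappa$.
\end{itemize}
This proves the first claim.

For light $g$, the first claim and $\omega(g)\leq\gamma$ give $\omega(g)/(1-\omega(g))\leq\beta L_g/\kappa\leq o_g/(\lambda+1)$. Equivalently,
\begin{equation}\label{eq:light}
\omega(g)\leq\frac{o_g}{1+o_g+\lambda}.
\end{equation}
So the second claim holds for light trees, including all variables. We extend it by induction. At a sum, $o_{g+h}\geq o_g+o_h$. At a product, disjointness makes one input light, say $g$. With $y=\min\{o_h,\lambda\}$ we have $\omega(h)\leq y/\lambda$, and (\ref{eq:light}) gives
\[
\lambda\,\omega(g\cdot h)\leq\frac{o_gy}{1+o_g+y}\leq\frac{o_go_h}{1+o_g+o_h}=o_{g\cdot h}.
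\]
\end{pf}

\subsection{Proof of Theorem~\ref{thm:low}}

Set $C=4(1+2\beta)^2$. The following statement does not require the tree to be valid.

\begin{lemma}\label{lem:key}
If a tree $F$ has $\ord(F)\geq2m-\Delta$ and accepts $T$ with probability at least $\pi$, then
\[
\UB_F(\epsilon)\geq\pi\,C^{-\Delta}\big(1-C/(s\epsilon)\big).
\]
\end{lemma}

\begin{pf}
We may assume that $F$ is nonconstant and that $s\epsilon\geq C$, so Lemma~\ref{lem:omega} applies. If $F$ accepts $T$, then $T$ matches, with slack $\Delta$, a pattern of an optimal list for $F$.

The number of nonnegative integer vectors $(\delta_1,\ldots,\delta_k)$ with sum at most $\Delta$ is at most
\[
(1-\gamma)^{-\Delta}\Big(\sum_{\delta\geq0}(1-\gamma)^\delta\Big)^k=\beta^\Delta\gamma^{-k}.
\]
By Lemma~\ref{lem:anti}, each pattern is thus matched with probability at most $\beta^\Delta$ times its weight. With $\theta=\pi\beta^{-\Delta}\leq1$, we obtain $\theta\leq\omega(F)\leq o_F/\lambda$. Therefore
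\[
\UB_F(\epsilon)\geq\frac{\lambda\theta}{1+\lambda\theta}\geq\frac{\lambda\theta}{1+\lambda}=\theta\Big(1-\frac{4\beta}{s\epsilon}\Big),
\]
and $4\beta\leq C$.
\end{pf}

Theorem~\ref{thm:low} now follows. By Lemma~\ref{lem:ss} all the orders are at least $2m$, and the possible values of $T$ attain $2m$ at every bit. The sets $D_2,D_4,\ldots,D_m$ are disjoint and must all be met, which gives (\ref{eq:true}). A valid tree accepts $T$ with probability at least $\pi_0$, so Lemma~\ref{lem:key} gives (\ref{eq:low}).

\section{Consequences and Related Topics}

\subsection{The Worst-Case Gap}

For $n,d\geq2$, let $\Gamma(n,d)$ be the infimum of the $K\geq1$ such that every Tanner graph with at most $n$ bits and all degrees at most $d$ has a $K$-tight tree for its FER.

\begin{corollary}[The Worst-Case Gap]\label{cor:main}
$\Gamma(n,d)=\Theta(\min\{d,\log n\})$, with absolute constants. The same holds when the FER is replaced by the BER of an arbitrary bit.
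\end{corollary}

\begin{pf}
Theorems~\ref{thm:log} and~\ref{thm:deg} give the upper bound.

For the lower bound, take $s=\lfloor c\min\{d,\log n\}\rfloor$ with a small absolute $c>0$. If $s<4$, the bound $K\geq1$ suffices. Otherwise take $m=2s\cdot16^s$. The graph $G_{m,s}$ meets the limits on length and degree, and $p(1/2)\leq e^{-s}$ by (\ref{eq:true}).

A $K$-tight tree is order-tight. If $K\leq s/(4C)$, then (\ref{eq:low}) gives $\UB_F(1/(2K))\geq1/(8s)>e^{-s}$, a contradiction.
\end{pf}

\subsection{Trading Order for the Waterfall}

\begin{corollary}[The Exchange Rate]
Fix $\epsilon\in(0,1)$ and $s\geq2C/\epsilon$. For $7\leq\Delta\leq2m$, the infimum of $\UB_F(\epsilon)$ over valid FER trees of $G_{m,s}$ with order at least $2m-\Delta$ is $e^{-\Theta(\Delta)}$. The constants depend only on $s$ and $\epsilon$.
\end{corollary}

\begin{pf}
One direction is (\ref{eq:low}). For the other, let $k=\lfloor\Delta/7\rfloor$ and $U=D_2\cup D_4\cup\cdots\cup D_{2k}$. The tree
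\[
\prod_{j=1}^k\Big(\sum_{x\in D_{2j}}x\Big)\cdot\sum_{S\in\cM}x_{S\setminus U}
\]
is valid, and its value is at most $(1-(1-\epsilon)^{4s})^k$. The set $U$ consists of $4k$ blocks. By Lemma~\ref{lem:ss}, the order is at least $k+2(m-4k)\geq2m-\Delta$.
\end{pf}

\subsection{Composite Bounds}

The composite bound of \cite{WKP} partitions the erasure patterns into $M$ events. Each event fixes a set $R$ of bits to~1 and a set $Z$ to~0, and has a valid tree $F_{R,Z}$ for the restricted function of the remaining bits. The bound is
\[
\mbox{C-UB}(\epsilon)=\sum_{(R,Z)}\epsilon^{|R|}(1-\epsilon)^{|Z|}\,\UB_{F_{R,Z}}(\epsilon).
\]
With $M=2^n$ it can be made exact. A moderate number of events does not remove the obstruction.

\begin{theorem}\label{thm:comp}
Suppose a composite bound for the FER or a BER of $G_{m,s}$ uses $M$ events and is $O(\epsilon^{2m-\Delta})$ as $\epsilon\to0$. Then, for $2C/s\leq\epsilon\leq1/2$,
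\[
\mbox{\rm C-UB}(\epsilon)\geq\tfrac12\,C^{-\Delta}(4sM)^{-49s}.
\]
\end{theorem}

\begin{pf}
Put $\pi=1/(4sM)$. For some event $(R,Z)$, the probability that $T$ lies in it and $f(T)=1$ is at least $\pi$. The tree $x_R\cdot F_{R,Z}$ has order at least $2m-\Delta$. By Lemma~\ref{lem:key}, its value is at least $\pi C^{-\Delta}/2$.

It remains to bound $|Z|$. Divide the blocks into six classes, by type ($A$, $B$, or $B'$) and by the parity of the index. One class contains at least $|Z|/6$ bits of $Z$. For a block $P$ of index $i$ in that class, consider the event that link $i$ is active, that its option includes $P$, and that $Y_P$ meets $Z$. These events are independent, and their probabilities are at least $|Z\cap P|/(8s)$. Hence
\[
\pi\leq\PP\{T\cap Z=\emptyset\}\leq e^{-|Z|/(48s)}.
\]
Thus $(1-\epsilon)^{|Z|}\geq e^{-|Z|}\geq\pi^{48s}$, and the claim follows.
\end{pf}

For fixed $s$ and $\epsilon$ in this range, an order-tight composite bound therefore needs $e^{\Omega(n)}$ events to decay exponentially. Next take $s=\lfloor\frac18\log_2m\rfloor$, so that $p(1/2)\leq e^{-\sqrt m/2}$. For large $m$, the argument of Corollary~\ref{cor:main} shows that a $K$-tight composite bound with $M\leq\exp(n^{1/3})$ still has $K=\Omega(\log n)$.

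\subsection{Positive Rate\label{sec:rate}}

There is an absolute $\alpha>0$ such that, for large $n$, some $(3,6)$-regular code of length $20n$ has stopping distance at least $20\alpha n$ \cite{OVZ}. Its dimension is at least $10n$, and $G_{m,s}$ has at most $5n$ checks. Add to each check of $G_{m,s}$ a distinct bit from an information set of this outer code. The combined code has length $21n$, rate at least $2/7$, and degrees $O(s)$. The bits of $G_{m,s}$ can now take arbitrary values.

The outer part of any stopping set is a stopping set of the outer code. So a stopping set either lies in $G_{m,s}$ or has at least $20\alpha n$ outer bits. For large fixed $s$, the FER therefore still has order $2m$, and it is $e^{-\Omega(n)}$ for each fixed $\epsilon<\alpha$.

Hardwiring the outer bits to~0 turns a valid FER tree for the combined code into one for $G_{m,s}$, with no smaller order and no larger value. Hence (\ref{eq:low}) also holds for the FER of these codes, which have positive rate and linear stopping distance.

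\section{Conclusion \& Future Directions}

A single tree can follow the BER or FER curve of any Tanner graph, at all error rates up to $1/2$, within a factor $O(\min\{d,\log n\})$ in the erasure probability. In the worst case no tree does better by more than a constant, whatever its size and whichever leaf-finding module built it. The lower bound concerns one expression used for the whole curve, and does not apply to the minimum of several separately built bounds. Its constants are large, so it says nothing about particular short codes.

Two questions remain. In $G_{m,s}$ the variable degrees grow with the gap, and we do not know whether bounded variable degree alone guarantees a bounded gap. We also do not know for which codes the guarantee of Theorem~\ref{thm:log} can be met by a tree of practical size.

\end{document}
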